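\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Law of Diminishing Returns for a Repairable System\\
with Cold Spare Units and One Repair Facility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a repairable system with one operating unit, $n-1$ spare units on
cold standby and one repair facility. Lifetimes and repair times form two
independent i.i.d.\ sequences with finite positive means, and their
distributions are otherwise arbitrary. Let $A_n$ be the limiting availability,
and let $r$ be the smaller of the two means divided by the larger. We prove that
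$A_n^{\,r}$ is concave in $n$, and that for every ratio of the means no larger
exponent works for all distributions. In particular, $A_n$ is always
log-concave, and it is concave whenever the two means are equal. It follows
that no spare adds more than $5/4$ of the availability added by an earlier
spare, and that greedy allocation of spares among such subsystems maximizes the
product of their availabilities at each budget it reaches. The proof represents
$A_n$ through the level crossings of the difference of two renewal processes,
and then uses time reversal. The results cover a facility with a regular and an
expert repairer, provided that the expert is called only when a patience time
expires and repairs one unit per visit.
\end{abstract}

\section{Introduction}

A pipeline compressor station illustrates our problem. One compressor runs, a
few more wait in storage, and a workshop overhauls the failed ones, one at a
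time. Compressors are expensive. A planner will therefore evaluate one spare,
then two, then three, and stop when the latest one no longer justifies its
price. This procedure presumes that later spares bring smaller returns than
earlier ones. The presumption is easy to verify when all times are exponential.
However, a workshop that clears most faults at once, and waits a long time for
a specialist to clear the rest, has repair times that are far from exponential.

Andalib and Sarkar \cite{AS} analyze a system of this kind with a regular and
an expert repairer. They compute what a second spare adds to availability and
profit under exponential life- and repair times, and they list the removal of
the exponential assumption as their first open direction. Their comparison
raises a question that is nontrivial even with a single repairer. If the
distributions are arbitrary, what does the benefit of one spare tell us about
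the benefit of the next?

We give a sharp answer for a system with one repair facility, in which
lifetimes $X$ and repair times $Y$ form independent i.i.d.\ sequences with
finite positive means. Let $A_n$ be the limiting availability with $n$ units in
all, and put
\begin{equation}\label{eq:rG}
r=\frac{\min(\E X,\E Y)}{\max(\E X,\E Y)},\qquad
G_n=\frac{A_{n+1}-A_n}{A_n}.
\end{equation}
Thus $G_n$ is the relative gain due to the $n$th spare. We prove that
\[
G_{n+1}\le \frac{G_n}{1+rG_n}\qquad (n\ge1),
\]
and deduce that $A_n^{\,r}$ is concave in $n$. No density, ageing property or
second moment is required. For every value of $\E Y/\E X$, the constant $r$ is
the best possible in both statements. Hence relative returns always diminish,
whereas absolute returns diminish for all distributions with given means if and
only if those means are equal.

The system is also the two-station cyclic queue with $n$ customers, and the
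two-machine production line with a finite buffer. Concavity of throughput in
these models is classical for exponential times and for certain related
families (see Section 2). Our theorem shows that a balanced two-machine line
has concave throughput for all i.i.d.\ processing times, and it identifies the
power of the throughput that remains concave when the line is unbalanced.

The main obstacle is that each of the two clocks, operating time and repair
time, stops at moments that depend on $n$. Without the memoryless property,
systems of different sizes therefore see different sequences of events. We
first express every $A_n$ in terms of one process in which neither clock ever
stops. In that process the second difference of $1/A_n$ is a sum of two
symmetric bilinear forms. These forms need not be positive definite, but we
obtain a lower bound for their sum, and the theorem follows from it.

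For the two-repairer system, the theorem applies when the expert is called only
at the expiry of the patience time and repairs one unit per visit. If she is
also called at system failure, as in the single-repair models of \cite{AS}, we
obtain an exact representation of the availability for any number of spares,
but we do not claim concavity. We do not treat multiple repairs by the expert.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4
proves the law of diminishing returns. Section 5 shows that it is sharp and
applies it to the allocation of spares and to two types of repairers. Section 6
lists some open problems.

\section{Literature Review}

Barlow and Proschan \cite{BP} give the classical treatment of standby systems
with repair and of the allocation of redundancy. Sarkar and Li \cite{SL} find
the limiting average availability with several spares and repair facilities
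when repair times are exponential. Chatterjee and Sarkar \cite{CS} point out
that formulas exist only when one of the two distributions is exponential, or
when there is one spare and one facility. They handle the general case
numerically by discretizing time.

Kumar, Gupta and Taneja \cite{KGT} study a system with one spare in which an
expert takes over when the patience time of the regular repairer runs out.
Bieth, Hong and Sarkar \cite{BHS} also call the expert at system failure, and
allow general distributions, again with one spare. The paper \cite{AS} treats
two spares in the exponential case.

The results closest to ours come from queueing theory. Under exponential
service, Shanthikumar and Yao \cite{SY} prove concavity of the throughput of a
closed network in its population. Anantharam and Tsoucas \cite{AT} and Meester
and Shanthikumar \cite{MS} prove concavity in the buffer sizes of an exponential
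tandem line. Baccelli and Liu \cite{BL} prove concavity in the initial marking
of a decision-free Petri net for a subclass of the log-concave distribution
functions. Dallery, Liu and Towsley \cite{DLT} prove it for fork-join networks
with blocking under PERT distributions, a class containing the Erlang laws.
These papers allow more general networks than we do, but restrict the
distributions. We know of no published concavity or log-concavity theorem for
the two-station system that holds for all distributions.

Some of our tools have well-known precedents. Reading the input backward to
turn a process with barriers into a ruin problem is the idea of Loynes \cite{Lo}
and Siegmund \cite{Si}. Crossings of intervals are used to count cycles in
fatigue analysis; see Rychlik \cite{Ry}. Kumaran, Mandjes and Stolyar
\cite{KMS} prove that the loss of a fluid queue is convex in its buffer size. In
their model the input keeps running when the buffer is full, so the difficulty
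of stopped clocks does not arise.

\section{System Description and Mathematical Framework}

We work under the following assumptions.
\begin{enumerate}
\item There are $n\ge1$ identical units, all new at time $0$. One operates and
the others are on cold standby.
\item A failed unit is replaced at once by a good unit, if there is one. The
system is down while all $n$ units are failed.
\item One facility repairs the failed units one at a time. It never idles while
a failed unit waits, and repair is perfect.
\item The successive lifetimes $X_1,X_2,\ldots$ and repair times
$Y_1,Y_2,\ldots$ are independent sequences of i.i.d.\ copies of nonnegative
random variables $X$ and $Y$.
\item The means $\E X$ and $\E Y$ are positive and finite.
\end{enumerate}
We write $\mu=\max(\E X,\E Y)$, $\xi_k=X_1+\cdots+X_k$ and
$\eta_k=Y_1+\cdots+Y_k$. Integrals without limits are over $(0,\infty)$.

The epochs $\varphi_k$ of the $k$th failure and $\psi_k$ of the $k$th repair
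completion satisfy
\begin{equation}\label{eq:rec}
\varphi_k=\max(\varphi_{k-1},\psi_{k-n})+X_k,\qquad
\psi_k=\max(\psi_{k-1},\varphi_k)+Y_k,
\end{equation}
where $\varphi_k=\psi_k=\xi_k=\eta_k=0$ for $k\le0$. The recursion is monotone,
so $\psi_{k+l}$ is at most $\psi_k$ plus the value of $\psi_l$ computed from
the input shifted by $k$. Also $\psi_{k-n}\le\varphi_k\le\psi_k$. By the
subadditive ergodic theorem \cite{Ki}, $\varphi_k/k$ converges almost surely
and in mean to a constant $\tau_n$, the mean time between unit failures. The up
time accumulated by $\varphi_k$ is $\xi_k$. Hence the long-run proportion of up
time is
\begin{equation}\label{eq:A}
A_n=\E X/\tau_n .
\end{equation}

Suppose that we add independent exponential variables of mean $\varepsilon$ to
all $X_k$ and $Y_k$. By induction in (\ref{eq:rec}), $\varphi_k$ increases by at
most the sum of the $2k$ variables added up to index $k$. The new constant
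$\tau_n^\varepsilon$ therefore satisfies
\begin{equation}\label{eq:smooth}
0\le\tau_n^\varepsilon-\tau_n\le2\varepsilon .
\end{equation}
This will allow us to assume that $X$ and $Y$ have densities.

Next we define the process in which neither clock stops. The \emph{free path}
moves on the integers. It steps up at the points of a renewal process with gaps
distributed as $X$, and down at the points of an independent renewal process
with gaps distributed as $Y$. Simultaneous steps are taken one at a time, down
steps first. For $t>0$ we use two laws:
\begin{itemize}
\item Under $\PP_t^{\uparrow}$, the up steps are at $\xi_1,\xi_2,\ldots$ and
the down steps are at $t,t+\eta_1,t+\eta_2,\ldots$.
\item Under $\PP_t^{\downarrow}$, the down steps are at $\eta_1,\eta_2,\ldots$
and the up steps are at $t,t+\xi_1,t+\xi_2,\ldots$.
\end{itemize}
The arrow shows the kind of step that has just been made, and $t$ is the time
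remaining until the next step of the other kind. The path starts at level $0$
unless we say otherwise.

\begin{lemma}\label{lem:exit}
Unless $X$ and $Y$ equal the same constant, the free path almost surely leaves
every bounded set of levels.
\end{lemma}

\begin{proof}
If the path stays in $[-m,m]$ forever under $\PP_t^\uparrow$, then
$\xi_{j-m}\le t+\eta_j\le\xi_{j+m+2}$ for all $j\ge m$. Thus
$|\eta_j-\xi_j|\le t+\xi_{j+m+2}-\xi_{j-m}$. The law of the right side does not
depend on $j$. The left side tends to infinity in probability, since
$\eta_j-\xi_j$ is a random walk whose step is not identically zero. So the
event has probability zero. The argument for $\PP_t^\downarrow$ is the same.
\end{proof}

\section{Limiting Availability Analysis}

Recall $r$ and $G_n$ from (\ref{eq:rG}). This section proves our main result.

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, for every $n\ge1$,
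\begin{equation}\label{eq:gain}
0\le G_{n+1}\le\frac{G_n}{1+rG_n}
\end{equation}
and
\begin{equation}\label{eq:conc}
A_n^{\,r}+A_{n+2}^{\,r}\le2A_{n+1}^{\,r}.
\end{equation}
In particular, $A_n$ is log-concave in $n$, and it is concave in $n$ if
$\E X=\E Y$.
\end{theorem}

\subsection{Availability and a ruin probability}

Let $\Gamma_n(c)$ be the $\PP_c^\uparrow$-probability that the free path,
started at level $1$, reaches $n$ before $0$. In particular, $\Gamma_1=1$. In
the repairable system, put
\[
B_k=\varphi_{k+n-1}-\max(\psi_{k-1},\varphi_k)\ \ge0 .
\]
This is the length of time for which the system can keep running, from the
start of the $k$th repair, without the unit being repaired. It depends only on
the lifetimes and on $Y_1,\ldots,Y_{k-1}$.

\begin{proposition}\label{prop:ruin}
Suppose that $X$ and $Y$ do not equal the same constant. Then
$\PP(B_k<c)\to\Gamma_n(c)$ as $k\to\infty$, for every $c>0$, and
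\begin{equation}\label{eq:ruin}
\tau_n=\E X+\int\PP(Y>c)\,\Gamma_n(c)\,dc .
\end{equation}
\end{proposition}

\begin{proof}
If $n=1$, then $B_k=0$ and the first assertion is clear. Let $n\ge2$. The
accumulated down time $d_i=\varphi_i-\xi_i$ and the accumulated idle time
$e_j=\psi_j-\eta_j$ are nondecreasing, and (\ref{eq:rec}) reads
\begin{equation}\label{eq:de}
d_i=\max(d_{i-1},\,e_{i-n}+\eta_{i-n}-\xi_{i-1}),\qquad
e_j=\max(e_{j-1},\,d_j+\xi_j-\eta_{j-1}).
\end{equation}
Put $\theta=\xi_{k+n-1}-\eta_{k-1}-c$, and let $H(i,j)$ be the statement
$e_j-d_i>\theta$. Then $B_k<c$ is equivalent to $H(k+n-1,k)$.

Give the pair $(i,j)$ the level $n+j-i$. We start from $(k+n-1,k)$, at level
$1$, and make the following moves as long as $1\le j<i<j+n$.
\begin{itemize}
\item If $\xi_{i-1}-\eta_{j-1}>\theta$, step up to $(i-1,j)$. Since
$i-n\le j-1$, the second entry in the maximum for $d_i$ is less than
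$e_j-\theta$. So $H(i,j)$ is equivalent to $H(i-1,j)$.
\item Otherwise, step down to $(i,j-1)$. Since $j\le i-1$, the second entry in
the maximum for $e_j$ is at most $d_i+\theta$. So $H(i,j)$ is equivalent to
$H(i,j-1)$.
\end{itemize}
If we reach level $n$, at a pair $(j,j)$, the last move gives
$\xi_j-\eta_{j-1}>\theta$, and (\ref{eq:de}) shows that $H(j,j)$ is true. If we
reach level $0$, at a pair $(j+n,j)$, the last move gives
$\xi_{j+n-1}-\eta_j\le\theta$, and (\ref{eq:de}) shows that $H(j+n,j)$ is false.

The condition for an up step can be written as
\[
\xi_{k+n-1}-\xi_{i-1}<c+\eta_{k-1}-\eta_{j-1}.
\]
Hence the levels follow the free path with law $\PP_c^\uparrow$ built from the
reversed sequences $X_{k+n-1},X_{k+n-2},\ldots$ and $Y_{k-1},Y_{k-2},\ldots$.
It follows that $|\PP(B_k<c)-\Gamma_n(c)|$ is at most the probability that the
path makes $k$ down steps without reaching $0$ or $n$. This tends to zero by
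Lemma \ref{lem:exit}.

Finally, for any $n\ge1$, the down time ended by the $k$th repair is
\[
(\psi_k-\varphi_{k+n-1})^+=(Y_k-B_k)^+=\int_0^{Y_k}\one\{B_k<c\}\,dc .
\]
By independence and dominated convergence, its mean tends to the integral in
(\ref{eq:ruin}). Averaging over $k$ proves (\ref{eq:ruin}).
\end{proof}

\subsection{Crossings of the free path}

In this subsection and the next, $X$ and $Y$ have densities.

An \emph{$n$-descent} of the strip $[z,z+n]$ is a block of consecutive steps
leading from level $z+n$ to level $z$, with all intermediate levels strictly
between these two. An \emph{$n$-ascent} is defined in the same way, from $z$ to
$z+n$. Both are called \emph{crossings}. Define
\begin{align*}
a_n(t)&=\PP_t^\uparrow(\text{the path begins with an $n$-descent}),&
g_n(t)&=\PP_t^\uparrow(\text{it reaches $-n$ before $1$}),\\
b_n(t)&=\PP_t^\downarrow(\text{the path begins with an $n$-ascent}),&
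h_n(t)&=\PP_t^\downarrow(\text{it reaches $n$ before $-1$}).
\end{align*}
Note that $a_n(t)\le a_1(t)=\PP(X>t)$ and $b_n(t)\le b_1(t)=\PP(Y>t)$. Also
$b_n(t)=\E[\Gamma_n(Y-t);\,Y>t]$, so (\ref{eq:ruin}) becomes
\begin{equation}\label{eq:taub}
\tau_n=\E X+\int b_n .
\end{equation}

Fix $n$. We write $a,b,g,h$ for the functions with index $n$, and
$a',b',g',h'$ for those with index $n+1$; primes never denote derivatives. For
a bounded measurable function $w$, let
\[
(K_Xw)(u)=\E_u^\uparrow\big[w(t);\ \text{the path begins with an $n$-descent}\big],
\]
where $t$ is the time from the last step of that descent to the next up step.
Define $K_Y$ likewise, using $\PP_u^\downarrow$ and ascents. Both operators
preserve order, and $K_X1=a$, $K_Y1=b$. We write $\langle v,w\rangle=\int vw$.

Every statement below has a \emph{mirror image}, obtained by exchanging $X$
with $Y$, $a$ with $b$, $g$ with $h$, and up with down. The mirror image has the
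same proof.

\begin{lemma}\label{lem:point}
The function $a$ is nonincreasing, and
\begin{gather}
a\le g,\qquad a'\le g'\le g\le1,\label{eq:order}\\
K_Xh=a-a',\qquad K_Xh'\ge a-g',\label{eq:Kh}\\
a'(t)\ge\E\,a(t+Y).\label{eq:shift}
\end{gather}
The mirror images also hold.
\end{lemma}

\begin{proof}
The path begins with an $n$-descent exactly when it reaches $-n$ and is
negative just after every earlier up step. Under $\PP_t^\uparrow$, decreasing
$t$ advances all down steps and leaves the up steps fixed, which preserves this
event. So $a$ is nonincreasing. The inequalities (\ref{eq:order}) are
inclusions of events.

After an initial $n$-descent the path is at $-n$, and its increments have law
$\PP_t^\downarrow$, with $t$ as in the definition of $K_X$. The descent fails to
extend to an $(n+1)$-descent exactly when the path returns to $0$ before
reaching $-n-1$. This has probability $h(t)$, so $K_Xh=a-a'$. Similarly,
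$a-K_Xh'$ is the probability of an initial $n$-descent after which the path
reaches $-n-1$ before $1$. This is at most $g'$.

For (\ref{eq:shift}), delete the first down step under $\PP_t^\uparrow$. Given
$Y_1$, the remaining path has law $\PP_{t+Y_1}^\uparrow$. If it begins with an
$n$-descent, then the original path begins with an $(n+1)$-descent.
\end{proof}

Now put
\[
S_n=\tau_n-\tau_{n+1},\qquad
\beta_X=\langle h',K_Xh\rangle,\qquad \beta_Y=\langle g',K_Yg\rangle .
\]

\begin{lemma}\label{lem:count}
We have $\langle v,K_Xw\rangle=\langle w,K_Xv\rangle$ for bounded measurable
$v,w$, and likewise for $K_Y$. Moreover,
\begin{gather}
\int ah=\int bg=S_n,\qquad \tau_n=\E Y+\int a,\label{eq:first}\\
\int ah'=S_n-\beta_Y,\qquad \int bg'=S_n-\beta_X,\label{eq:odd}\\
S_n-S_{n+1}=\beta_X+\beta_Y.\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
Build the free path on the whole time axis from two independent stationary
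renewal processes. The \emph{weight} of a class of crossings is $\E X\,\E Y$
times their expected number per unit time. We use standard facts on stationary
point processes \cite{BB}. In particular, a bijection between two classes that
commutes with time shifts preserves weight. So it does not matter whether a
crossing is counted at its first or its last step.

\emph{Symmetry.} For an $n$-descent, let $u$ be the time from the preceding up
step to its first step, and let $t$ be the time from its last step to the next
up step. Down steps occur at rate $1/\E Y$. Seen from a typical down step, the
later down steps form an ordinary renewal process. Independently of these, the
age $u$ and the residual time $y$ of the up-step process have joint density
$f(u+y)/\E X$, where $f$ is the density of $X$. Under $\PP_u^\uparrow$, the
first step is down and leaves a residual time in $dy$ with probability
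$f(u+y)\,dy$. Comparing the two descriptions, we see that the $n$-descents,
each counted with the factor $v(u)w(t)$, have total weight
$\langle v,K_Xw\rangle$.

Reflecting both point processes in time preserves their joint law. A block of
steps forming an $n$-descent still forms one when read backward, and $u$ and
$t$ are exchanged. This proves the symmetry of $K_X$. The same holds for $K_Y$.

\emph{Chains of crossings.} The \emph{successor} of a crossing is the next
crossing of the same strip, provided that the path does not leave the closed
strip in between. It has the opposite direction. Predecessors are defined
correspondingly. Let $\ell^+$ and $\ell^-$ be the numbers of iterated
successors and predecessors of a crossing. They are finite by Lemma
\ref{lem:exit} and reflection.

For a descent of $[z,z+n]$, we have $\ell^+\ge1$ exactly when the path next
reaches $z+n$ before $z-1$. Also, $\ell^+$ is odd exactly when it next reaches
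$z+n+1$ before $z-1$. Given $t$ and the whole path up to the end of the
descent, the later increments have law $\PP_t^\downarrow$. So these two events
have conditional probabilities $h(t)$ and $h'(t)$.

More generally, let $\pi_I(t)$ be the conditional probability that
$\ell^+\in I$. Then
\begin{equation}\label{eq:weight}
\text{weight of the descents with $\ell^-\in I$ and $\ell^+\in J$}
=\langle\pi_I,K_X\pi_J\rangle .
\end{equation}
Indeed, conditioning replaces $\one\{\ell^-\in I,\ell^+\in J\}$ by
$\one\{\ell^-\in I\}\pi_J(t)$. Reflection turns this into
$\one\{\ell^+\in I\}\pi_J(u)$, and conditioning again gives
$\pi_I(t)\pi_J(u)$. The mirror image of (\ref{eq:weight}) holds for ascents.

\emph{Three bijections.} First, taking successors maps the descents with
$\ell^+\ge1$ onto the ascents with $\ell^-\ge1$. Thus $\int ah=\int bg$. By
symmetry and (\ref{eq:Kh}), these integrals equal $\int(a-a')$ and
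$\int(b-b')$, and the latter is $S_n$ by (\ref{eq:taub}). This holds for every
$n$, and $\tau_1=\E Y+\int a_1$. So (\ref{eq:first}) follows by induction.

Second, taking successors maps the descents with $\ell^+$ even and positive
onto the ascents with $\ell^-\ge1$ and $\ell^+$ odd. Thus
$\int a(h-h')=\langle g,K_Yg'\rangle=\beta_Y$. This and its mirror image give
(\ref{eq:odd}).

Third, an $(n+2)$-descent from $z+n+1$ to $z-1$ contains a first $n$-descent of
$[z,z+n]$. This is a bijection onto the $n$-descents with $\ell^-=0$ and
$\ell^+$ even. Therefore
\[
\int a_{n+2}=\langle1-h,K_X(1-h')\rangle
=\int a-S_n-(S_n-\beta_Y)+\beta_X .
\]
By (\ref{eq:first}), the left side is $\int a-S_n-S_{n+1}$. This proves
(\ref{eq:second}).
\end{proof}

We record three consequences, which extend to all distributions by
(\ref{eq:smooth}):
\begin{equation}\label{eq:basic}
S_n\ge S_{n+1}\ge0,\qquad \mu\le\tau_n\le\E X+\E Y,\qquad
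\text{$\tau_n$ is symmetric in the laws of $X$ and $Y$}.
\end{equation}
The first says that $1/A_n$ is convex. Theorem \ref{thm:main} requires more,
namely a lower bound on $S_n-S_{n+1}$ of order $S_n^2$ with the right constant.

\subsection{A quadratic inequality}

\begin{proposition}\label{prop:quad}
Suppose that $X$ and $Y$ have densities. For every $s\in[0,1)$ there are
$p,q\ge0$ with $p+q=s$ such that
\begin{equation}\label{eq:quad}
S_n-S_{n+1}\ge2sS_n-(\tau_n-\E Y)p^2-(\tau_n-\E X)q^2-2(\mu+S_n)pq .
\end{equation}
\end{proposition}

\begin{proof}
For $p\in[0,s]$ and $q=s-p$, define
\[
Q_X=\big\langle h'-p,\ K_X\big((1-q)h-p\big)\big\rangle,\qquad
Q_Y=\big\langle g'-q,\ K_Y\big((1-p)g-q\big)\big\rangle .
\]
Mirror images now also exchange $p$ with $q$. By Lemma \ref{lem:count},
\[
Q_X=(1-q)\beta_X-p(S_n-\beta_Y)-p(1-q)S_n+p^2(\tau_n-\E Y).
\]
Adding the mirror image and using (\ref{eq:second}), we get
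\[
Q_X+Q_Y=S_n-S_{n+1}-2sS_n+2pqS_n+(\tau_n-\E Y)p^2+(\tau_n-\E X)q^2 .
\]
So it suffices to find $p$ for which
\begin{equation}\label{eq:goal}
Q_X+Q_Y\ge-2\mu pq .
\end{equation}
We use the four functions
\[
U=q-(1-p)a,\quad V=p-(1-q)b,\quad
U'=\big(q-(1-p)a'\big)^+,\quad V'=\big(p-(1-q)b'\big)^+ .
\]

\emph{Step 1: choice of $p$.} Let $O_1$ be the set of $p\in[0,s]$ for which
$U(t)<0<V(t)$ at some $t$. Let $O_2$ be the set for which $V(t)<0<U(t)$ at some
$t$. Both sets are open in $[0,s]$. They are disjoint, because $U$ and $V$ are
nondecreasing in $t$. Also $0\notin O_1$ and $s\notin O_2$. Since $[0,s]$ is
connected, some $p$ lies in neither set. We fix this $p$. Then, at every $t$,
either $U,V\ge0$ or $U,V\le0$.

\emph{Step 2: a pointwise bound.} Write $h'-p=P_X-N_X$ and $g'-q=P_Y-N_Y$ in
positive and negative parts. Since $h'\le h\le1$, we have $P_X\le(1-p)h$. Lemma
\ref{lem:point} gives
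\begin{align}
&(1-q)h-p\ge-V,\qquad 0\le N_X\le V',\label{eq:b1}\\
&K_X\big((1-q)h-p\big)=(1-q)(a-a')-pa\le(1-p)(a-a')\le U'-U,\label{eq:b2}\\
&0\le K_XP_X\le(1-p)(a-a')\le U'-U,\label{eq:b3}\\
&K_XP_X\ge K_Xh'-pa\ge q-g'-U.\label{eq:b4}
\end{align}
By the symmetry of $K_X$,
\[
Q_X=\big\langle K_XP_X,\ (1-q)h-p\big\rangle
-\big\langle N_X,\ K_X\big((1-q)h-p\big)\big\rangle .
\]
Hence (\ref{eq:b1}), (\ref{eq:b2}) and their mirror images bound the combined
integrand of $Q_X+Q_Y$ from below by $-R$, where
\[
R=(K_XP_X)V+N_X(U'-U)+(K_YP_Y)U+N_Y(V'-V).
\]
At a point where $U,V\ge0$, (\ref{eq:b1}) and (\ref{eq:b3}) give
\[
R\le(U'-U)(V+V')+(V'-V)(U+U')=2(U'V'-UV).
\]
At a point where $U,V\le0$, (\ref{eq:b3}) and (\ref{eq:b4}) give
$K_XP_X\ge(q-g')^+=N_Y$, and similarly $K_YP_Y\ge N_X$. Therefore
\[
R\le N_YV+N_X(U'-U)+N_XU+N_Y(V'-V)=N_XU'+N_YV'\le2U'V' .
\]
By Step 1 there are no other points, and so
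\begin{equation}\label{eq:step2}
Q_X+Q_Y\ge-2\int\big(U'V'-U^+V^+\big).
\end{equation}

\emph{Step 3: the integral.} If $pq=0$, the integrand in (\ref{eq:step2})
vanishes. Otherwise $U^+/q$ is nondecreasing, takes values in $[0,1]$, and
satisfies $\int(1-U^+/q)\le\int a/q<\infty$. So it agrees almost everywhere
with the distribution function of a nonnegative integrable random variable
$\zeta_1$. In the same way $V^+/p$ corresponds to a variable $\zeta_2$. Take
$\zeta_1,\zeta_2,X,Y$ independent. By (\ref{eq:shift}) and Jensen's inequality,
\[
U'(t)\le\E\,U^+(t+Y)=q\,\PP(\zeta_1-Y\le t),\qquad
V'(t)\le p\,\PP(\zeta_2-X\le t).
\]
Consequently,
\[
\int\big(U'V'-U^+V^+\big)
\le pq\,\big[\E\max(\zeta_1,\zeta_2)-\E\max(\zeta_1-Y,\ \zeta_2-X,\ 0)\big].
\]
A second application of Jensen's inequality gives
\[
\E\max(\zeta_1-Y,\zeta_2-X)\ge\E\max(\zeta_1-\E Y,\zeta_2-\E X)
\ge\E\max(\zeta_1,\zeta_2)-\mu .
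\]
So the integral in (\ref{eq:step2}) is at most $\mu pq$, which proves
(\ref{eq:goal}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By (\ref{eq:A}) and (\ref{eq:basic}), $G_n=S_n/\tau_{n+1}\ge0$. By
(\ref{eq:smooth}), it is enough to prove (\ref{eq:gain}) when $X$ and $Y$ have
densities. By the symmetry in (\ref{eq:basic}) and a change of time unit, we may
take $\E X=1$ and $\E Y=r$. Put
\[
\delta=\tau_{n+1}-1\in[0,r],\qquad \kappa=S_n+\frac{\tau_{n+1}}{1+r}.
\]
Since $\tau_n=1+\delta+S_n$, a comparison of the coefficients of $p^2$, $pq$
and $q^2$ gives the identity
\begin{multline*}
\kappa(p+q)^2-(\tau_n-r)p^2-(\tau_n-1)q^2-2(1+S_n)pq\\
=\frac{(r-\delta)(rp-q)^2+\delta(1-r^2)q^2}{r(1+r)} .
\end{multline*}
The right side is nonnegative. Hence (\ref{eq:quad}) yields
$S_n-S_{n+1}\ge2sS_n-\kappa s^2$ for all $s\in[0,1)$. Choosing $s=S_n/\kappa$,
we obtain
\[
S_{n+1}\le S_n-\frac{S_n^2}{\kappa}
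=\frac{S_n\tau_{n+1}}{\tau_{n+1}+(1+r)S_n}.
\]
Because $\tau_{n+2}=\tau_{n+1}-S_{n+1}$, this is equivalent to
$S_{n+1}(\tau_{n+1}+rS_n)\le S_n\tau_{n+2}$, which is (\ref{eq:gain}). In
particular $G_n$ is nonincreasing, that is, $A_n$ is log-concave.

To prove (\ref{eq:conc}), put $x=G_n$. By (\ref{eq:gain}),
\[
\frac{A_n^{\,r}+A_{n+2}^{\,r}}{A_{n+1}^{\,r}}
\le F(x):=(1+x)^{-r}+\Big(\frac{1+(1+r)x}{1+rx}\Big)^{r}.
\]
We have $F(0)=2$ and
\[
\frac1r\,\frac{dF}{dx}=\big(1+(1+r)x\big)^{r-1}(1+rx)^{-1-r}-(1+x)^{-1-r}.
\]
So $F\le2$ on $[0,\infty)$, provided that
\[
(1-r)\log\big(1+(1+r)x\big)+(1+r)\log(1+rx)-(1+r)\log(1+x)\ge0 .
\]
The left side vanishes at $x=0$, and its derivative is
\[
(1+r)\Big[\frac{1-r}{1+(1+r)x}+\frac{r}{1+rx}-\frac1{1+x}\Big].
\]
This is nonnegative, because $y\mapsto1/(1+yx)$ is convex and
$(1-r)(1+r)+r\cdot r=1$. The theorem is proved. \qed

\section{Comparison of Systems}

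\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $\rho>0$, $r=\min(\rho,1/\rho)$ and $\alpha>r$. There are distributions
with $\E Y/\E X=\rho$ for which
\[
G_2>\frac{G_1}{1+\alpha G_1}\qquad\text{and}\qquad
A_1^\alpha+A_3^\alpha>2A_2^\alpha .
\]
\end{theorem}

\begin{proof}
By the symmetry in (\ref{eq:basic}), we may assume that $\rho=r\le1$. Let
$0<\varepsilon\le r/2$. Take $X=1$, and let $Y$ equal $r/\varepsilon$ with
probability $\varepsilon$ and $0$ otherwise. Then $\Gamma_1=1$ and
$\Gamma_2(c)=\one\{c>1\}$. Also $\Gamma_3(c)=0$ for $c<1$, and $\Gamma_3(c)=1$
for $c>2$. For $1<c<2$ the path is back at level $1$ at time $c$. It then
reaches $3$ before $0$ exactly when the next repair time is the long one, so
$\Gamma_3(c)=\varepsilon$. Formula (\ref{eq:ruin}) gives
\[
\tau_n=r+(1-\varepsilon)^{n-1}\qquad(n=1,2,3).
\]
Hence $1/G_2-1/G_1=r/(1-\varepsilon)$, which is less than $\alpha$ for small
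$\varepsilon$. Moreover, Taylor's formula gives
\[
\tau_1^{-\alpha}+\tau_3^{-\alpha}-2\tau_2^{-\alpha}
=\frac{\alpha(\alpha-r)}{(1+r)^{\alpha+2}}\,\varepsilon^2+O(\varepsilon^3),
\]
which is positive for small $\varepsilon$.
\end{proof}

Taking $\alpha=1$, we see that for any two unequal means there are
distributions under which the second spare adds more availability than the
first. The excess, however, is always limited.

\begin{corollary}
Under Assumptions 1--5, for all $m>n\ge1$,
\[
A_{m+1}-A_m\le(1+r)^{1-r}(A_{n+1}-A_n)\le\tfrac54\,(A_{n+1}-A_n).
\]
\end{corollary}

\begin{proof}
Since $(1+G_n)^r\le1+rG_n$, inequality (\ref{eq:gain}) shows that
$A_n^{\,r}G_n$ is nonincreasing. Thus
$A_mG_m\le(A_m/A_n)^{1-r}A_nG_n$. By (\ref{eq:basic}), $A_m/A_n\le1+r$.
Finally, $(1+r)^{1-r}\le1+r(1-r)\le5/4$.
\end{proof}

\subsection{Allocation of spares in a series system}

Consider finitely many subsystems, each satisfying Assumptions 1--5 with its
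own distributions and its own repair facility. A unit of subsystem $j$ costs
$c_j>0$. We wish to maximize $\prod_jA^{(j)}_{n_j}$, the usual availability
criterion for independently running subsystems in series. The greedy procedure
starts with $n_j=1$ for all $j$. At each stage it adds a unit to a subsystem
with the largest ratio $\log(1+G^{(j)}_{n_j})/c_j$. The procedure and the
argument below are classical \cite{BP,Fox}. They need log-concavity, which
Theorem \ref{thm:main} supplies for all distributions.

\begin{corollary}
Every allocation produced by the greedy procedure maximizes
$\prod_jA^{(j)}_{n_j}$ among all allocations of no greater cost.
\end{corollary}

\begin{proof}
The initial allocation is the only one of its cost or less. At a later stage,
let $\lambda\ge0$ be the ratio last selected. The ratios of each subsystem are
nonincreasing. So all selected ratios are at least $\lambda$, and all others are
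at most $\lambda$. The current allocation therefore maximizes each term of
$\sum_j(\log A^{(j)}_{n_j}-\lambda c_jn_j)$, and the claim follows.
\end{proof}

\subsection{Two types of repairers}

Attach to each failure a triple $(W,T,Z)$. Here $W$ is the time the regular
repairer would need, $T$ is his patience time (random or deterministic), and $Z$
is the time the expert would need. The triples are i.i.d.\ and independent of
the lifetimes. The expert arrives as soon as she is called, and repairs one
unit per visit.

Suppose first, as in \cite{KGT}, that she is called only when the patience time
expires. Then a failed unit occupies the facility for the time
\begin{equation}\label{eq:Y}
Y=\min(W,T)+Z\,\one\{W>T\},
\end{equation}
and Theorem \ref{thm:main} applies whenever Assumption 5 holds. As in
\cite{AS}, let $R_p-C_p$ be the revenue less the operating cost per unit of up
time. Let $C_r$ and $C_e$ be the pay rates of the two repairers, and let $C_l$
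be the trip charge. Failures occur at rate $A_n/\E X$, so the limiting profit
per unit time is
\[
\omega_n=A_n\Big[R_p-C_p-
\frac{C_r\E\min(W,T)+C_e\E[Z;\,W>T]+C_l\PP(W>T)}{\E X}\Big].
\]
For a fixed law of $(W,T,Z)$ the bracket does not depend on $n$. If it is
positive, then $\omega_n^{\,r}$ is concave in $n$ as well. The example in
Theorem \ref{thm:sharp} is of this type: the regular repairer either clears the
fault at once or cannot clear it at all, and $T+Z=r/\varepsilon$.

Suppose next that the expert also takes over whenever the system goes down
while the regular repairer is working. This is the rule of the single-repair
models in \cite{AS,BHS}. The repair times then depend on the state of the
system, and Theorem \ref{thm:main} does not apply. Proposition \ref{prop:ruin}
nevertheless determines the availability.

\begin{proposition}
Suppose that $X$ has a density, that $W,T,Z>0$, and that $X$, $Z$ and
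$\min(W,T)$ have finite means. Define $\Gamma_n$ from $X$ and the variable $Y$
in (\ref{eq:Y}). Under the second calling rule, the proportion of up time
converges in probability to the constant $A_n^*$ given by
\[
\frac{\E X}{A_n^*}=\E X+\E\big[Z\,\Gamma_n(W);\,W\le T\big]
+\E\Big[\int_0^Z\Gamma_n(T+z)\,dz;\,W>T\Big].
\]
\end{proposition}

\begin{proof}
Run both rules on the same random variables. No unit ages during a down period,
and the period ends when the current repair is completed. So the two histories
differ only in the lengths of their down periods, and they have the same $B_k$.
Under the second rule, the down time ended by the $k$th repair is
\[
Z_k\one\{B_k<W_k\}\quad\text{if }W_k\le T_k,\qquad
\int_0^{Z_k}\one\{B_k<T_k+z\}\,dz\quad\text{if }W_k>T_k .
\]
Here $B_k$ is independent of $(W_k,T_k,Z_k)$. Extend the input to a two-sided
i.i.d.\ sequence. Replace each $\one\{B_k<c\}$ by the indicator that the
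backward path in the proof of Proposition \ref{prop:ruin}, continued
indefinitely, reaches $n$ before $0$. By that proof and dominated convergence,
the resulting error tends to zero in mean. The new down times form a stationary
ergodic sequence, whose mean is the sum of the last two terms in the formula.
The ergodic theorem completes the proof.
\end{proof}

As a check, take $n=2$ and independent exponential $X,W,T,Z$ with rates $0.5$,
$0.35$, $0.3$ and $0.75$. Then $\Gamma_2(c)=1-e^{-c/2}$ and $A_2^*\approx0.736$,
in agreement with the value $0.74$ reported in \cite{AS}.

\section{Concluding Remarks}

For a cold standby system with one repair facility and independent i.i.d.\
life- and repair times, the ratio of the two means determines exactly which
powers of the availability are concave in the number of units for all
distributions. Among positive powers, these are the ones not exceeding $r$.
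Thus a planner may rely on diminishing relative returns, and on greedy
allocation in a series system, without any assumption on the shapes of the
distributions.

Three questions remain open.

\medskip\noindent
(i) Is availability log-concave in the number of spares when there are several
repair facilities? Our proof uses the fact that, after each step of the free
path, a single residual time determines the law of its future.

\medskip\noindent
(ii) Under which conditions does a law of diminishing returns hold when the
expert is called at system failure, or stays until all failed units are
repaired?

\medskip\noindent
(iii) What is the largest possible ratio of the availability added by a later
spare to that added by an earlier one? We have shown that its supremum exceeds
$1$ and is at most $5/4$.

\end{document}
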